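\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\mubar}{\overline{\mu}_N}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Instance-Optimal Data Compression on Rank-1 Lattices}
\author{Claude}
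\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gnewuch, Harsha, and Wnuk compress the mean squared error of a large data set onto a rank-1 lattice. For models of smoothness $\alpha$ they obtain the convergence rate $\alpha/2-1/4$ in Wiener algebras and $(\alpha-1)/2+1/(8\alpha)$ in Korobov spaces. We let the data decide which points of a finer lattice are kept. In any fixed dimension $d$ this gives a polynomial-time algorithm that is nearly optimal for each individual data set: with $O(L\log^{d+1}L)$ points, its error is at most $1+\delta$ times the smallest error attainable with any $L$ points and any weights, plus an arbitrarily high power of $1/L$. A simplified variant runs in nearly linear time and attains the rates $\alpha+1/2$ and $\alpha$, which are optimal in the worst case. In Korobov spaces, nearly linear time also suffices for the first result if $1+\delta$ is replaced by a constant. Finally, we show that subsets of component-by-component lattices attain the optimal rates, while for $d\ge2$ complete lattices cannot.
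\end{abstract}

\maketitle

\section{Introduction}

Consider data points $\bx_1,\dots,\bx_N\in[0,1]^d$ with real responses $y_1,\dots,y_N$. Fitting a parameterized model $f_{\btheta}$ by least squares, with or without regularization, requires many evaluations of
\begin{equation}\label{eq:loss}
 e(f_{\btheta})=\frac1N\sum_{n=1}^N f_{\btheta}^2(\bx_n)-\frac2N\sum_{n=1}^N y_nf_{\btheta}(\bx_n)+\frac1N\sum_{n=1}^Ny_n^2 .
\end{equation}
The two sums that depend on $\btheta$ are of the form
\[
 \mu(g):=\frac1N\sum_{n=1}^Nc_n\,g(\bx_n),
\]
with $(g,c_n)=(f_{\btheta}^2,1)$ or $(g,c_n)=(f_{\btheta},y_n)$. We put $\mubar:=N^{-1}\sum_n|c_n|$, and we call any finite real linear combination of point evaluations a \emph{rule}. To compress the data means to replace $\mu$, once and for all $\btheta$, by a rule $\nu$ with far fewer nodes. The error $\|\mu-\nu\|_*$ is the supremum of $|\mu(g)-\nu(g)|$ over the unit ball of a weighted Wiener algebra or a weighted Korobov space of smoothness $\alpha$.

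This approach is due to Dick and Feischl \cite{DF}, who took digital nets as nodes. Gnewuch, Harsha, and Wnuk \cite{GHW} used a rank-1 lattice with $L$ points, obtained from the component-by-component (CBC) construction. Their main results \cite[Section~3.4]{GHW} give, for $\alpha>1$ and every $\varepsilon>0$,
\begin{equation}\label{eq:old}
 \|\mu-\nu\|_*\lesssim\mubar\cdot
 \begin{cases}
 L^{-(\frac\alpha2-\frac14)+\varepsilon}&\text{in Wiener algebras,}\\
 L^{-(\frac{\alpha-1}2+\frac1{8\alpha})+\varepsilon}&\text{in Korobov spaces,}
 \end{cases}
\end{equation}
at a precomputation cost of order $NL^{1/2-1/(4\alpha)+\varepsilon}$.

We ask how close an efficient algorithm can come to the best compression of the \emph{given} data set, whose error is
\[
 E_L(\mu):=\inf\{\|\mu-\nu\|_*:\ \nu\text{ is a rule with at most $L$ nodes}\}.
\]
Nodes and weights are unrestricted here, and the minimization over the nodes is not convex. Our main result (Theorem~\ref{th:main} and Corollary~\ref{cor:main}) is as follows. Fix $d$, $\delta>0$, and $A>0$. In both types of spaces and for every data set, $O(N\log^dL)+L^{O(1)}$ operations produce a rule $\nu$ on $O(L\log^{d+1}L)$ points of a rank-1 lattice such that, with high probability,
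\begin{equation}\label{eq:new}
 \|\mu-\nu\|_*\le(1+\delta)\,E_L(\mu)+L^{-A}\,\mubar .
\end{equation}
Borrowing a term from compressed sensing \cite{CDD}, we call such a bound \emph{instance optimal}.

Two simpler variants need only $O(N\log^{d+1}L)$ operations. The first is deterministic and satisfies \eqref{eq:new} in Korobov spaces up to a constant factor. The second raises the rates in \eqref{eq:old} to $\alpha+\frac12$ and $\alpha$, respectively, and no method has better rates for all data sets. Here and below, a rate is the exponent of $1/L$, with logarithms and arbitrarily small losses ignored. We need only $\alpha>0$ in Wiener algebras and $\alpha>\frac12$ in Korobov spaces. The optimal rates are also attained by $L$-point subsets of the CBC lattices used in \cite{GHW}. Passing to subsets is necessary, since for $d\ge2$ a complete lattice cannot exceed the rate $\alpha/2$.

Several other lines of work bear on the problem. For fixed nodes and weights that depend linearly on $\mu$, compression is the same as linear recovery in the uniform norm. The lattice results of \cite{KPV,KWW} therefore already improve \eqref{eq:old} somewhat, and unions of lattices \cite{KV,CG,CDG} yield the rates $\alpha$ and $\alpha-\frac12$. For nodes that depend on the data, the rate $\alpha$ in Korobov spaces is known from kernel quadrature, see Bach \cite{Bach} and the related algorithms in \cite{CSDR,HOL}. Neumayer, Sch\"afer, and Ullrich \cite{NSU} recently obtained it with positive weights. These results bound $E_L(\mu)$ from above, but do not compare the error of an algorithm with $E_L(\mu)$. To our knowledge, the bound \eqref{eq:new}, the optimal rates in nearly linear time, and the rate $\alpha+\frac12$ for arbitrary data in Wiener algebras are new.

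The closest precedent for \eqref{eq:new} that we know is the work of Indyk and Price \cite{IP} on sparse approximation in the earth mover's distance. From it we take the idea of a multiscale transform under which sparse measures stay sparse. Our transform is the B-spline quasi-interpolation of D\~ung \cite{Dung}, and we also use Maurey's sampling argument \cite{Pisier}.

The article is organized as follows. Section~\ref{se:derivation} derives the compression weights, which depend on a freely chosen correction term. The analysis in Section~\ref{se:analysis} rests on
\begin{itemize}
\item two estimates that relate $\|\cdot\|_*$ to norms of spline coefficients (Section~\ref{se:multilevel}),
\item a truncation of the levels whose norm is close to one (Section~\ref{se:trunc}),
\item and bounds for thresholding and sampling on each level (Section~\ref{se:sparse}).
\end{itemize}
Concrete corrections are treated in Sections~\ref{se:convex} and~\ref{se:explicit}, and their cost in Section~\ref{se:cost}. Section~\ref{se:lattice} deals with subsets of a prescribed lattice. Section~\ref{se:comparison} contains the lower bounds and the comparison with earlier work.

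Our results are theoretical and concern fixed dimension. As in \cite{GHW}, the weights may be negative and the constants may grow at least exponentially in $d$; Remark~\ref{re:dimfree} is an exception. We have not optimized the powers of $\log L$.

\section{Derivation of compression weights}\label{se:derivation}

We identify $[0,1]^d$ with the torus and write
\[
 \omega_{\bk}(\bx):=\exp(2\pi\ii\,\bk\cdot\bx),\qquad \bar k:=\max(1,|k|),\qquad \eta(\bk):=\bar k_1\cdots\bar k_d .
\]
The sum of the absolute weights of a rule $\sigma$ is denoted by $|\sigma|$, so $|\mu|\le\mubar$. Unless stated otherwise, constants depend only on $d$ and on the function space, never on the data.

Let $R$ be the smallest integer with $R>2\alpha+1$. Let $B$ be the cardinal B-spline of order $R$, that is, the $R$-fold convolution of the indicator function of $[0,1)$. We use the following standard facts, cf.~\cite[Chapter~4]{Chui} and \cite{Dung}. The function $B$ is continuous, nonnegative, and zero outside $(0,R)$. Its integer translates are locally linearly independent and sum to one. For each integer $b\ge2$ there is a finite refinement relation $B(x)=\sum_{t\in\Z} h_tB(bx-t)$. Finally, there is a finitely supported real sequence $(\lambda_t)_{t\in\Z}$ such that, with $m=b^j$ and $j\in\N_0$, the operators
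\[
 Q_jf(x):=\sum_{s\in\Z}\Lambda_{j,s}(f)\,B(mx-s),\qquad \Lambda_{j,s}(f):=\sum_t\lambda_t\,f\Big(\frac{s+t}{m}\Big),
\]
reproduce all polynomials of degree less than $R$. In particular, $Q_jf\to f$ pointwise for continuous $f$. With $Q_{-1}:=0$ and $\Lambda_{-1,s}:=0$, the refinement relation gives
\[
 (Q_j-Q_{j-1})f(x)=\sum_{s\in\Z}D_{j,s}(f)\,B(mx-s),\qquad D_{j,s}:=\Lambda_{j,s}-\sum_{s'}h_{s-bs'}\Lambda_{j-1,s'} .
\]
The rule $D_{j,s}$ has $O(1)$ nodes and bounded weights. Its nodes lie in $m^{-1}\Z$, within distance $O(1/m)$ of $s/m$, and
\begin{equation}\label{eq:shift}
 D_{j,s+b}(f)=D_{j,s}\big(f(\cdot+b/m)\big).
\end{equation}
For $j\ge1$ it annihilates polynomials of degree less than $R$, by the linear independence of the translates of $B$. For $1$-periodic $f$ the number $D_{j,s}(f)$ depends only on $s\bmod m$. We may then sum over $s\in\Z_m$, provided that we replace $B(mx-s)$ by $B_{j,s}(x):=\sum_{l\in\Z}B(m(x+l)-s)$.

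In coordinate $i$ we take the $i$-th prime $b_i$ as the base. For a \emph{level} $\bj\in\N_0^d$ we put
\[
 m_i:=b_i^{j_i},\qquad M_{\bj}:=m_1\cdots m_d,\qquad G_{\bj}:=\Z_{m_1}\times\dots\times\Z_{m_d},\qquad \bz_{\bs}:=(s_i/m_i)_{i=1}^d .
\]
By the Chinese remainder theorem, the grid $\calZ_{\bj}:=\{\bz_{\bs}:\bs\in G_{\bj}\}$ is the rank-1 lattice with $M_{\bj}$ points and generating vector $(M_{\bj}/m_i)_{i=1}^d$. This is our only reason for using different bases. The boxes $\bz_{\bs}+\prod_i[0,1/m_i)$ are the \emph{cells} of level $\bj$.

Let $B_{\bj,\bs}$ and $D_{\bj,\bs}$ be the tensor products of the univariate splines and rules. Taylor's theorem yields
\begin{equation}\label{eq:psi}
 |D_{\bj,\bs}(\omega_{\bk})|\lesssim\psi_{\bj}(\bk):=\prod_{i=1}^d\min(1,\bar k_i/m_i)^R .
\end{equation}
For a rule $\sigma$ and a vector $v\in\R^{G_{\bj}}$ we define
\[
 A_{\bj}\sigma:=\big(\sigma(B_{\bj,\bs})\big)_{\bs\in G_{\bj}},\qquad S_{\bj}v:=\sum_{\bs\in G_{\bj}}v_{\bs}D_{\bj,\bs}.
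\]
Thus $S_{\bj}v$ is a rule with nodes in $\calZ_{\bj}$. The splines of one level are nonnegative and sum to one, and at most $R^d$ of them are nonzero on a given cell. Writing $\|\cdot\|_0$ for the number of nonzero entries, we get
\begin{equation}\label{eq:local}
 \|A_{\bj}\sigma\|_1\le|\sigma|,\qquad \|A_{\bj}\sigma\|_0\le R^d\cdot\#\{\text{cells of level $\bj$ containing a node of }\sigma\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:expansion}
 \sigma(\omega_{\bk})=\sum_{\bj\in\N_0^d}(S_{\bj}A_{\bj}\sigma)(\omega_{\bk})\qquad\text{for all }\bk\in\Z^d .
\end{equation}
Indeed, the series converges absolutely by \eqref{eq:psi} and \eqref{eq:local}. Its partial sum over $\{0,\dots,p\}^d$ telescopes to $\sigma((Q_p\otimes\dots\otimes Q_p)\omega_{\bk})$, which tends to $\sigma(\omega_{\bk})$.

We truncate this expansion gradually. For a parameter $T\ge2$ let
\[
 \chi(x):=\min\Big(1,\max\Big(0,\,2-\frac{\log x}{\log T}\Big)\Big),\qquad J:=\{\bj:M_{\bj}<T^2\},\qquad P\sigma:=\sum_{\bj\in J}\chi(M_{\bj})\,S_{\bj}A_{\bj}\sigma .
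\]
Note that $|J|\lesssim\log^dT$. For a family $a=(a_{\bj})_{\bj\in J}$ with $a_{\bj}\in\R^{G_{\bj}}$ we write $Sa:=\sum_{\bj}S_{\bj}a_{\bj}$.

\begin{algorithm}\label{alg}
The input consists of the data, the parameter $T$, and integers $L,L'\ge1$.
\begin{enumerate}
\item For each $\bj\in J$ compute $a_{\bj}:=\chi(M_{\bj})A_{\bj}\mu$.
\item Obtain $u_{\bj}$ from $a_{\bj}$ by keeping $R^dL$ entries of largest modulus (all entries, if there are fewer) and setting the others to zero.
\item Choose a \emph{correction} $t=(t_{\bj})_{\bj\in J}$, as specified in Section~\ref{se:convex} or~\ref{se:explicit}.
\item For each $\bj$ with $t_{\bj}\ne0$, draw $L'$ independent indices $\bs$ with probabilities $|t_{\bj,\bs}|/\|t_{\bj}\|_1$. Let $\tilde t_{\bj}$ be the mean of the corresponding vectors $\|t_{\bj}\|_1\operatorname{sign}(t_{\bj,\bs})\,\mathbf e_{\bs}$, where $\mathbf e_{\bs}$ is the $\bs$-th unit vector. If $t_{\bj}=0$, put $\tilde t_{\bj}:=0$.
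\item Return $\nu:=S(u+\tilde t)$.
\end{enumerate}
\end{algorithm}

The rule $\nu$ has $O((L+L')\log^dT)$ nodes. They all lie in the rank-1 lattice $\calZ_{\bj^*}$, where $\bj^*$ is the componentwise maximum of $J$. Since $Sa=P\mu$, the error splits into a truncation error, an approximation error, and a sampling error:
\begin{equation}\label{eq:split}
 \mu-\nu=(\mu-P\mu)+S(a-u-t)+S(t-\tilde t).
\end{equation}

\begin{remark}
Let $\mu_1$ and $\mu_y$ correspond to $c_n=1$ and $c_n=y_n$, and let $\nu_1$ and $\nu_y$ be their compressions. Replacing the first two sums in \eqref{eq:loss} by these rules changes the loss by at most
\[
 \|f_{\btheta}^2\|\,\|\mu_1-\nu_1\|_*+2\,\|f_{\btheta}\|\,\|\mu_y-\nu_y\|_* ,
\]
where $\|\cdot\|$ is the norm of the function space. This holds for all $\btheta$ simultaneously, so it suffices to study a single rule $\mu$.
\end{remark}

\section{Error and cost analysis}\label{se:analysis}

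We use the spaces of \cite{GHW}. Let $1\ge\gamma_1\ge\dots\ge\gamma_d>0$ and $r_\alpha(\bgamma,\bk):=\prod_i\max(|k_i|^{2\alpha}/\gamma_i,1)$. The \textbf{weighted Wiener algebra} ($\alpha>0$) and the \textbf{weighted Korobov space} ($\alpha>1/2$) consist of the continuous periodic functions for which, respectively,
\[
 \|g\|_{\mathcal A_{\alpha,\bgamma,d}}:=\sum_{\bk\in\Z^d}\sqrt{r_\alpha(\bgamma,\bk)}\,|\widehat g_{\bk}|\qquad\text{or}\qquad
 \|g\|_{H_{\alpha,\bgamma,d}}:=\Big(\sum_{\bk\in\Z^d}r_\alpha(\bgamma,\bk)\,|\widehat g_{\bk}|^2\Big)^{1/2}
\]
is finite. To treat both at once, we put
\[
 q:=\begin{cases}\infty&\text{for Wiener algebras,}\\ 2&\text{for Korobov spaces,}\end{cases}\qquad
 \beta:=\alpha-\frac1q>0,\qquad \Delta(V):=V^{-\beta}(\log V)^{(d-1)/q}.
\]
By duality,
\begin{equation}\label{eq:dual}
 \|\sigma\|_*=\Big\|\big(r_\alpha(\bgamma,\bk)^{-1/2}\sigma(\omega_{\bk})\big)_{\bk}\Big\|_q\asymp\Big\|\big(\eta(\bk)^{-\alpha}\sigma(\omega_{\bk})\big)_{\bk}\Big\|_q .
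\end{equation}
There are at most $(l+1)^{d-1}$ levels with $2^l\le M_{\bj}<2^{l+1}$, because $j_2,\dots,j_d\le l$ determine $j_1$. For $V\ge2$ there are $O(V\log^{d-1}V)$ frequencies with $\eta(\bk)\le V$, see \cite[Section~2.3]{DTU}. Summing over dyadic ranges we obtain, for $V\ge2$,
\begin{equation}\label{eq:tails}
 \big\|(M_{\bj}^{-\beta})_{M_{\bj}\ge V}\big\|_q\lesssim\Delta(V),\qquad \big\|(\eta(\bk)^{-\alpha})_{\eta(\bk)\ge V}\big\|_q\lesssim\Delta(V).
\end{equation}

\subsection{Multilevel estimates}\label{se:multilevel}

For $v\in\R^{G_{\bj}}$ let $v^\vee(\bk):=\sum_{\bs}v_{\bs}\,\omega_{\bk}(\bz_{\bs})$. This depends only on the residue class of $\bk$ in $G_{\bj}$. We put
\[
 [v]_2:=\Big(\frac1{M_{\bj}}\sum_{\bh\in G_{\bj}}|v^\vee(\bh)|^2\Big)^{1/2},\qquad [v]_\infty:=\max_{\bh\in G_{\bj}}|v^\vee(\bh)| .
\]
By Parseval's identity,
\begin{equation}\label{eq:chain}
 \|v\|_2=[v]_2\le[v]_\infty\le\|v\|_1 .
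\end{equation}
For a family $a=(a_{\bj})_{\bj\in\N_0^d}$ we define
\[
 \calN(a):=\big\|(M_{\bj}^{-\beta}\,[a_{\bj}]_q)_{\bj}\big\|_q,\qquad \Omega(a):=\big\|(M_{\bj}^{-\beta}\,\|a_{\bj}\|_1)_{\bj}\big\|_q ,
\]
so that $\calN(a)\le\Omega(a)$. Families indexed by $J$ are extended by zero.

For $q=2$, estimates like the next two are familiar from spline and wavelet characterizations of mixed smoothness, cf.~\cite{Dung,DTU}. We need them also for $q=\infty$, and the first one with the additional factor
\[
 \ell_{\bj}(\bk):=1+\big|\log\big(M_{\bj}/\eta(\bk)\big)\big| .
\]

\begin{lemma}\label{le:synthesis}
Every family $a$ satisfies
\[
 \Big\|\Big(\eta(\bk)^{-\alpha}\sum_{\bj}\ell_{\bj}(\bk)\,|(S_{\bj}a_{\bj})(\omega_{\bk})|\Big)_{\bk}\Big\|_q\lesssim\calN(a).
\]
In particular, $\|Sa\|_*\lesssim\calN(a)$ for families indexed by $J$.
\end{lemma}

\begin{proof}
The subgroup $\{(b_1s_1,\dots,b_ds_d):\bs\in G_{\bj}\}$ of $G_{\bj}$ has at most $b_1\cdots b_d$ cosets $U$. By \eqref{eq:shift}, the function $\bs\mapsto D_{\bj,\bs}(\omega_{\bk})\overline{\omega_{\bk}(\bz_{\bs})}$ is constant on each of them. Hence \eqref{eq:psi} gives
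\[
 |(S_{\bj}a_{\bj})(\omega_{\bk})|\lesssim\psi_{\bj}(\bk)F_{\bj}(\bk),\qquad F_{\bj}(\bk):=\sum_U|(1_Ua_{\bj})^\vee(\bk)| .
\]
The indicator $1_U$ is an average of unimodular multiples of characters of $G_{\bj}$, and multiplication by a character translates $a_{\bj}^\vee$. Therefore $[1_Ua_{\bj}]_q\le[a_{\bj}]_q$.

For $0<\theta<R$, summing two geometric series in each coordinate gives $\sum_{\bj}\psi_{\bj}(\bk)M_{\bj}^\theta\lesssim\eta(\bk)^\theta$. We use this with $\theta=\beta/2$ and $\theta=3\beta/2$. Since $\ell_{\bj}(\bk)^2\lesssim(M_{\bj}/\eta(\bk))^{\beta/2}+(M_{\bj}/\eta(\bk))^{-\beta/2}$, we obtain
\begin{equation}\label{eq:geom}
 \sum_{\bj}\ell_{\bj}(\bk)^2\,\psi_{\bj}(\bk)\,M_{\bj}^\beta\lesssim\eta(\bk)^\beta .
\end{equation}
If $q=\infty$, then $\beta=\alpha$ and $F_{\bj}(\bk)\lesssim M_{\bj}^\beta\calN(a)$, so the claim follows from \eqref{eq:geom}.

Let $q=2$, so that $\beta=\alpha-1/2$. By the Cauchy--Schwarz inequality and \eqref{eq:geom},
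\[
 \eta(\bk)^{-2\alpha}\Big(\sum_{\bj}\ell_{\bj}(\bk)\psi_{\bj}(\bk)F_{\bj}(\bk)\Big)^2\lesssim\sum_{\bj}M_{\bj}^{-\beta}F_{\bj}(\bk)^2\,\psi_{\bj}(\bk)\,\eta(\bk)^{-\alpha-1/2}.
\]
As $R\ge\alpha+1/2$, we have $\psi_{\bj}(\bk)\eta(\bk)^{-\alpha-1/2}\le\prod_i\max(m_i,|k_i|)^{-\alpha-1/2}$. As $\alpha+1/2>1$, the sum of this product over any residue class is $O(M_{\bj}^{-\alpha-1/2})$. The function $F_{\bj}$ is constant on residue classes, so the sum over all $\bk$ is at most a constant times
\[
 \sum_{\bj}M_{\bj}^{-2\alpha}\sum_{\bh\in G_{\bj}}F_{\bj}(\bh)^2\lesssim\sum_{\bj}M_{\bj}^{1-2\alpha}\,[a_{\bj}]_2^2=\calN(a)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:analysis}
Every rule $\sigma$ satisfies $\calN\big((A_{\bj}\sigma)_{\bj}\big)\lesssim\|\sigma\|_*$.
\end{lemma}

\begin{proof}
We have $(A_{\bj}\sigma)^\vee(\bh)=\sigma(g)$ for $g:=\sum_{\bs}\omega_{\bh}(\bz_{\bs})B_{\bj,\bs}$. The $\bk$-th Fourier coefficient of $B_{\bj,\bs}$ is $M_{\bj}^{-1}\overline{\omega_{\bk}(\bz_{\bs})}\prod_i\widehat B(k_i/m_i)$, where $|\widehat B(\xi)|=|\sin(\pi\xi)/(\pi\xi)|^R$. Thus $\widehat g_{\bk}=\prod_i\widehat B(k_i/m_i)$ if $\bk\equiv\bh$ in $G_{\bj}$, and $\widehat g_{\bk}=0$ otherwise. It follows that
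\begin{equation}\label{eq:alias}
 |(A_{\bj}\sigma)^\vee(\bh)|\le\sum_{\bk\equiv\bh}\varphi_{\bj}(\bk)\,|\sigma(\omega_{\bk})|,\qquad \varphi_{\bj}(\bk):=\prod_{i=1}^d\min(1,m_i/\bar k_i)^R .
\end{equation}
Since $R>2\alpha+1$, summation in each coordinate gives
\[
 \sum_{\bk\equiv\bh}\varphi_{\bj}(\bk)\,\eta(\bk)^\alpha\lesssim M_{\bj}^\alpha,\qquad
 \sum_{\bk\equiv\bh}\varphi_{\bj}(\bk)\lesssim1,\qquad
 \sum_{\bj}M_{\bj}^{-2\alpha}\varphi_{\bj}(\bk)\lesssim\eta(\bk)^{-2\alpha}.
\]
For $q=\infty$ the claim follows from \eqref{eq:dual}, \eqref{eq:alias}, and the first bound. For $q=2$ we apply the Cauchy--Schwarz inequality to \eqref{eq:alias} and use the other two bounds:
\[
 \sum_{\bj}M_{\bj}^{-2\alpha}\sum_{\bh\in G_{\bj}}|(A_{\bj}\sigma)^\vee(\bh)|^2\lesssim\sum_{\bk}|\sigma(\omega_{\bk})|^2\sum_{\bj}M_{\bj}^{-2\alpha}\varphi_{\bj}(\bk)\lesssim\|\sigma\|_*^2 .\qedhere
\]
\end{proof}

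\subsection{Truncation errors}\label{se:trunc}

A nearly optimal rule with $L$ nodes may have huge weights that almost cancel. We therefore need, besides the usual truncation bound, an estimate that does not involve $|\sigma|$. The gradual cut-off makes its constant close to one.

\begin{lemma}\label{le:trunc}
There is a constant $C_0$ such that every rule $\sigma$ satisfies
\[
 \|\sigma-P\sigma\|_*\le C_0\,\Delta(T)\,|\sigma|\qquad\text{and}\qquad \|P\sigma\|_*\le\Big(1+\frac{C_0}{\log T}\Big)\|\sigma\|_* .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:expansion} and Lemma~\ref{le:synthesis}, we have $\|\sigma-P\sigma\|_*\lesssim\Omega\big(((1-\chi(M_{\bj}))A_{\bj}\sigma)_{\bj}\big)$. Only levels with $M_{\bj}>T$ contribute, so \eqref{eq:local} and \eqref{eq:tails} give the first bound.

For the second bound we use \eqref{eq:expansion} to write
\[
 (P\sigma)(\omega_{\bk})=\chi(\eta(\bk))\,\sigma(\omega_{\bk})+\sum_{\bj\in\N_0^d}\big(\chi(M_{\bj})-\chi(\eta(\bk))\big)\,(S_{\bj}A_{\bj}\sigma)(\omega_{\bk}).
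\]
Since $0\le\chi\le1$, the first term contributes at most $\|\sigma\|_*$ to the norm. In the second term, $|\chi(M_{\bj})-\chi(\eta(\bk))|\le\ell_{\bj}(\bk)/\log T$. By Lemmas~\ref{le:synthesis} and~\ref{le:analysis}, it contributes $O(\|\sigma\|_*/\log T)$.
\end{proof}

\subsection{Thresholding and sampling errors}\label{se:sparse}

Let $a$ and $u$ be as in Algorithm~\ref{alg}. The next lemma shows that the coefficients of \emph{every} good rule with $L$ nodes lie in a small $\Omega$-ball around $u$. This is what allows us to replace the search for nodes by a convex problem.

\begin{lemma}\label{le:compare}
There is a constant $C_1\ge1$ with the following property. If $\nu^*$ is a rule with at most $L$ nodes and $a_{\bj}^*:=\chi(M_{\bj})A_{\bj}\nu^*$, then
\[
 \big\|(M_{\bj}^{-\beta}\|a_{\bj}-u_{\bj}\|_2)_{\bj}\big\|_q\le C_1\|\mu-\nu^*\|_*\qquad\text{and}\qquad \Omega(a^*-u)\le C_1\sqrt L\,\|\mu-\nu^*\|_* .
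\]
\end{lemma}

\begin{proof}
By \eqref{eq:local}, the vector $a_{\bj}^*$ has at most $R^dL$ nonzero entries. Among all such vectors, $u_{\bj}$ is closest to $a_{\bj}$ in the Euclidean norm. Together with \eqref{eq:chain} this gives
\[
 \|a_{\bj}-u_{\bj}\|_2\le\|a_{\bj}-a_{\bj}^*\|_2\le[A_{\bj}(\mu-\nu^*)]_q .
\]
The vector $a_{\bj}^*-u_{\bj}$ has at most $2R^dL$ nonzero entries, so
\[
 \|a_{\bj}^*-u_{\bj}\|_1\le\sqrt{2R^dL}\,\|a_{\bj}^*-u_{\bj}\|_2\le2\sqrt{2R^dL}\;[A_{\bj}(\mu-\nu^*)]_q .
\]
Both claims now follow from Lemma~\ref{le:analysis}, applied to $\mu-\nu^*$.
\end{proof}

Step (4) of the algorithm is Maurey's empirical method \cite{Pisier}, applied on each level.

\begin{lemma}\label{le:sample}
There is a constant $C_2\ge1$ such that for every correction $t$, with probability at least $1-1/T$,
\[
 \|S(t-\tilde t)\|_*\le C_2\sqrt{\frac{\log T}{L'}}\;\Omega(t).
\]
\end{lemma}

\begin{proof}
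Let $t_{\bj}\neq0$ and $\bh\in G_{\bj}$. The number $\tilde t_{\bj}^{\,\vee}(\bh)$ is the mean of $L'$ independent random variables with modulus $\|t_{\bj}\|_1$ and expectation $t_{\bj}^\vee(\bh)$. By Hoeffding's inequality, its real part deviates from its expectation by more than $\xi\|t_{\bj}\|_1$ with probability at most $2\exp(-L'\xi^2/2)$. The same holds for the imaginary part. There are at most $|J|T^2$ pairs $(\bj,\bh)$. We take $\xi^2=2\log(4|J|T^3)/L'\lesssim(\log T)/L'$. Then, with probability at least $1-1/T$,
\[
 [t_{\bj}-\tilde t_{\bj}]_q\le[t_{\bj}-\tilde t_{\bj}]_\infty\le\sqrt2\,\xi\,\|t_{\bj}\|_1\qquad\text{for all }\bj\in J .
\]
It remains to apply Lemma~\ref{le:synthesis}.
\end{proof}

\subsection{Correction by convex optimization}\label{se:convex}

For $\delta\in(0,1]$ we put $\kappa:=\delta/(C_1\sqrt L)$ and consider the convex function
\[
 \Phi(t):=\|S(a-u-t)\|_*+\kappa\,\Omega(t).
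\]
Its first term is the approximation error in \eqref{eq:split}, and its second term will bound the sampling error.

\begin{theorem}\label{th:main}
Consider a weighted Wiener algebra with $\alpha>0$ or a weighted Korobov space with $\alpha>1/2$. Let $L\in\N$, $T\ge2$, and $\delta\in(0,1]$. Run Algorithm~\ref{alg} on an arbitrary data set, with $L'=\lceil C_2^2\kappa^{-2}\log T\rceil$ and a correction satisfying $\Phi(t)\le\min\Phi+T^{-\beta}\mubar$. Then $\nu$ has $O(\delta^{-2}L\log^{d+1}T)$ nodes, and with probability at least $1-1/T$,
\[
 \|\mu-\nu\|_*\le\Big(1+\delta+\frac{C_0}{\log T}\Big)E_L(\mu)+\big(C_0\Delta(T)+T^{-\beta}\big)\mubar .
\]
\end{theorem}

\begin{proof}
The bound on the number of nodes follows from $L'\lesssim\delta^{-2}L\log T$. Let $\nu^*$ be any rule with at most $L$ nodes, and let $a^*$ be as in Lemma~\ref{le:compare}. Since $S(a-a^*)=P(\mu-\nu^*)$, Lemmas~\ref{le:trunc} and~\ref{le:compare} give
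\[
 \min\Phi\le\Phi(a^*-u)=\|P(\mu-\nu^*)\|_*+\kappa\,\Omega(a^*-u)\le\Big(1+\frac{C_0}{\log T}+\delta\Big)\|\mu-\nu^*\|_* .
\]
Taking the infimum over $\nu^*$, we may replace $\|\mu-\nu^*\|_*$ by $E_L(\mu)$. By Lemma~\ref{le:sample} and the choice of $L'$, we have $\|S(t-\tilde t)\|_*\le\kappa\,\Omega(t)$ with probability at least $1-1/T$. In that event \eqref{eq:split} and Lemma~\ref{le:trunc} yield
\[
 \|\mu-\nu\|_*\le\|\mu-P\mu\|_*+\Phi(t)\le C_0\Delta(T)\mubar+\min\Phi+T^{-\beta}\mubar .\qedhere
\]
\end{proof}

For $A>0$ and a constant $T_0\ge1$, the choice
\begin{equation}\label{eq:T}
 T=T_0\,L^{1+2A/\beta}
\end{equation}
gives $\Delta(T)+T^{-\beta}\lesssim T^{-\beta/2}\le T_0^{-\beta/2}L^{-A}$. Applying Theorem~\ref{th:main} with $\delta/2$ and a sufficiently large $T_0=T_0(\delta)$, we obtain the following result. Its cost bound is proved in Section~\ref{se:cost}.

\begin{corollary}\label{cor:main}
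Fix $\delta\in(0,1]$ and $A>0$. For every data set and $2\le L\le N$, one can compute with $O(N\log^dL)+L^{O(1)}$ operations a rule $\nu$ with $O(L\log^{d+1}L)$ nodes such that, with probability at least $1-1/L$,
\[
 \|\mu-\nu\|_*\le(1+\delta)\,E_L(\mu)+L^{-A}\,\mubar .
\]
The implicit constants may also depend on $\delta$ and $A$.
\end{corollary}

\subsection{Explicit corrections}\label{se:explicit}

The choices $t=0$ and $t=a-u$ require no optimization.

\subsubsection{Thresholding in weighted Korobov spaces}

\begin{theorem}\label{th:threshold}
Consider a weighted Korobov space with $\alpha>1/2$. With $t=0$, Algorithm~\ref{alg} is deterministic and returns a rule with $O(L\log^dT)$ nodes that satisfies
\[
 \|\mu-\nu\|_*\lesssim E_L(\mu)+\Delta(T)\,\mubar .
\]
\end{theorem}

\begin{proof}
For $q=2$, the first estimate of Lemma~\ref{le:compare} and \eqref{eq:chain} give $\calN(a-u)\le C_1E_L(\mu)$. Now use \eqref{eq:split} together with Lemmas~\ref{le:synthesis} and~\ref{le:trunc}.
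\end{proof}

\subsubsection{Sampling the remainder in both spaces}

\begin{theorem}\label{th:fast}
Let $V\ge2$ be such that the data points meet at most $L$ cells of each level with $M_{\bj}<V$. With $t=a-u$ and $L'=\lceil L\log T\rceil$, Algorithm~\ref{alg} returns a rule with $O(L\log^{d+1}T)$ nodes that satisfies, with probability at least $1-1/T$,
\[
 \|\mu-\nu\|_*\lesssim\big(L^{-1/2}\Delta(V)+\Delta(T)\big)\mubar .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:local} we have $t_{\bj}=0$ if $M_{\bj}<V$, and $\|t_{\bj}\|_1\le\mubar$ otherwise. Hence $\Omega(t)\lesssim\Delta(V)\mubar$ by \eqref{eq:tails}. The middle term of \eqref{eq:split} vanishes, and Lemmas~\ref{le:trunc} and~\ref{le:sample} bound the other two.
\end{proof}

Level $\bj$ has only $M_{\bj}$ cells, so $V=L$ is admissible for all data. Choosing $T$ as in \eqref{eq:T} with $A=\beta+1/2$ gives the following rates.

\begin{corollary}\label{cor:fast}
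For every data set and $2\le L\le N$, one can compute with $O(N\log^dL+L\log^{d+1}L)$ operations a rule $\nu$ with $O(L\log^{d+1}L)$ nodes such that, with probability at least $1-1/L$,
\[
 \|\mu-\nu\|_*\lesssim\mubar\cdot\begin{cases}L^{-\alpha-1/2}&\text{in Wiener algebras,}\\ L^{-\alpha}(\log L)^{(d-1)/2}&\text{in Korobov spaces.}\end{cases}
\]
\end{corollary}

\begin{remark}
Structured data give higher rates. Suppose that the data meet at most $cM_{\bj}^\varrho$ cells of every level, where $0<\varrho<1$. For data in a product of middle-third Cantor sets, for example, this holds with $\varrho=\log2/\log3$. Then $V=\max(2,(L/c)^{1/\varrho})$ is admissible, and Theorem~\ref{th:fast} gives the rate $\beta/\varrho+1/2$ once $A$ in \eqref{eq:T} is at least this large.
\end{remark}

\subsection{Precomputation of the compression weights}\label{se:cost}

We count arithmetic operations, comparisons, roundings, evaluations of elementary functions, and draws of random numbers at unit cost. Let $2\le L\le N$, let $T$ be as in \eqref{eq:T}, and regard $\delta$ and $A$ as fixed. Vectors are stored as lists of their nonzero entries.

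On each level, a data point contributes to at most $R^d$ entries of $a_{\bj}$. The indices can be encoded as integers below $T^2\le N^{O(1)}$, so radix sort collects the contributions in $O(N)$ operations. Step (2) is a linear-time selection. Steps (1) and (2) therefore cost $O(N\log^dL)$ in total, and this is also the cost of the algorithm in Theorem~\ref{th:threshold}. For $t=a-u$, the alias method carries out step (4) in $O(N+L')$ operations per level, and step (5) costs $O(L+L')$ per level. This proves the cost bound in Corollary~\ref{cor:fast}.

For Corollary~\ref{cor:main} we must minimize $\Phi$, which has at most $|J|T^2=L^{O(1)}$ variables. By scaling we may assume $\mubar=1$. Lemma~\ref{le:synthesis} gives $\Phi(0)\lesssim\Omega(a)\lesssim1$. A minimizer thus satisfies $\Omega(t)\lesssim1/\kappa$ and lies in a Euclidean ball about the origin of radius $\rho=L^{O(1)}$. On this ball we have $|S(a-u-t)|\le L^{O(1)}$. By \eqref{eq:tails}, we may therefore restrict \eqref{eq:dual} to $L^{O(1)}$ frequencies while changing $\Phi$ on the ball by at most $T^{-\beta}/4$. The resulting function is convex and, again by Lemma~\ref{le:synthesis}, has a Lipschitz constant $K=L^{O(1)}$. Its values and subgradients cost $L^{O(1)}$ operations each. The projected subgradient method reaches accuracy $\epsilon$ in $\lceil(\rho K/\epsilon)^2\rceil$ steps \cite[Theorem~3.2]{Bubeck}. With $\epsilon=T^{-\beta}/2$, steps (3) to (5) cost $L^{O(1)}$, independently of $N$.

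\subsection{Subsets of a prescribed rank-1 lattice}\label{se:lattice}

Now let $\calZ$ be any rank-1 lattice with $M\ge2$ points and generating vector $\mathfrak g$. We put
\[
 \calZ^\perp:=\{\bh\in\Z^d:\bh\cdot\mathfrak g\equiv0\bmod M\},\qquad e(\calZ):=\big\|(\eta(\bh)^{-\alpha})_{\bh\in\calZ^\perp\setminus\{\bzero\}}\big\|_q .
\]
By \eqref{eq:dual}, the number $e(\calZ)$ is equivalent to the worst-case integration error of the lattice rule. We first move the data to $\calZ$ and then remove most of the nodes. The first step uses the weights of \cite{GHW} with a de la Vall\'ee Poussin cut-off, which keeps their absolute sum small.

\begin{lemma}\label{le:transfer}
There is a rule $\nu_0$ with nodes in $\calZ$ such that
\[
 |\nu_0|\lesssim(\log M)^{d-1}\,\mubar\qquad\text{and}\qquad\|\mu-\nu_0\|_*\lesssim e(\calZ)^{\beta/(\alpha+\beta)}(\log M)^{d-1}\,\mubar .
\]
\end{lemma}

\begin{proof}
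Let $p$ be the largest integer with $2^{p+2d}\le e(\calZ)^{-1/(\alpha+\beta)}$. If $p<0$, then $e(\calZ)\gtrsim1$ and $\nu_0=0$ will do. Otherwise $e(\calZ)<1$, and every nonzero $\bh\in\calZ^\perp$ satisfies
\begin{equation}\label{eq:zaremba}
 \eta(\bh)\ge e(\calZ)^{-1/\alpha}\ge2^{p+2d}.
\end{equation}
Taking $\bh=(M,0,\dots,0)$ shows that $p+1\lesssim\log M$.

Put $v_j(k):=\min(1,\max(0,2-2^{-j}|k|))$ for $j\ge0$ and $v_{-1}:=0$. The products $\prod_i(v_{j_i}-v_{j_i-1})(k_i)$, $\bj\in\N_0^d$, are nonnegative, sum to one, and vanish unless $\eta(\bk)>2^{\|\bj\|_1-d}$. Let $w(\bk)$ be their sum over $\|\bj\|_1\le p$. Then $0\le w\le1$, and $w(\bk)=1$ for $\eta(\bk)\le2^{p-d}$. Telescoping in the last coordinate gives
\[
 w=\sum_{\|\bj\|_1=p}w_{\bj},\qquad w_{\bj}(\bk):=v_{j_d}(k_d)\prod_{i<d}(v_{j_i}-v_{j_i-1})(k_i),
\]
a sum of at most $(p+1)^{d-1}$ terms. The function $w_{\bj}$ is supported in the box $K_{\bj}:=\{\bk:|k_i|<2^{j_i+1}\text{ for all }i\}$. By \eqref{eq:zaremba}, the translates $K_{\bj}+\bh$, $\bh\in\calZ^\perp$, are disjoint. We define
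\[
 \nu_0(g):=\frac1M\sum_{\bz\in\calZ}\phi(\bz)g(\bz),\qquad \phi(\bz):=\frac1N\sum_{n=1}^Nc_n\sum_{\bk}w(\bk)\,\omega_{\bk}(\bx_n-\bz).
\]
The weights are real because $w$ is even.

We have $v_j(k)=2(1-2^{-j-1}|k|)_+-(1-2^{-j}|k|)_+$. Hence $\sum_{\bk}w_{\bj}(\bk)\omega_{\bk}$ is a linear combination, with bounded coefficients, of $O(1)$ products of Fej\'er kernels with frequencies in $K_{\bj}$. Every translate of such a product is nonnegative and has mean one over $\calZ$, since $K_{\bj}\cap\calZ^\perp=\{\bzero\}$. This proves the bound on $|\nu_0|$.

Next, $\nu_0(\omega_{\bk})=\sum_{\bh\in\calZ^\perp}w(\bk-\bh)\mu(\omega_{\bk-\bh})$, and so
\[
 |(\mu-\nu_0)(\omega_{\bk})|\le\mubar\Big(1-w(\bk)+\sum_{\|\bj\|_1=p}\ \sum_{\bh\in\calZ^\perp\setminus\{\bzero\}}1_{K_{\bj}+\bh}(\bk)\Big).
\]
By \eqref{eq:tails}, the term $1-w(\bk)$ contributes $O(2^{-\beta p}(p+1)^{d-1}\mubar)$ to the norm. For the other terms we use that $\|(\bar k^{-\alpha})_{|k-h|<m}\|_q\lesssim(m/\bar h)^\alpha$ for $m\in\N$ and $h\in\Z$. Indeed, the left side is $O(1)$ if $|h|\le2m$, and at most $(2m)^{1/q}(|h|/2)^{-\alpha}$ otherwise, where $1/q<\alpha$. Taking products gives $\|(\eta(\bk)^{-\alpha})_{\bk\in K_{\bj}+\bh}\|_q\lesssim2^{\alpha p}\eta(\bh)^{-\alpha}$. By disjointness, each $\bj$ contributes $O(2^{\alpha p}e(\calZ)\mubar)$. Since $2^{-\beta p}\asymp2^{\alpha p}e(\calZ)\asymp e(\calZ)^{\beta/(\alpha+\beta)}$, the second bound follows.
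\end{proof}

The second step is iterated partial colouring, a technique that goes back to Spencer \cite{Spencer}; see \cite{RR} for its use in sparsifying convex combinations. We write $\log_+:=\max(0,\log)$. The proof of the following lemma is given in the Appendix.

\begin{lemma}\label{le:thin}
Let $\sigma$ be a rule, let $L\in\N$, and let $\bk_1,\bk_2,\dots$ be an enumeration of $\Z^d$. There is a rule $\nu$ on at most $L$ of the nodes of $\sigma$, whose weights have the same signs as the corresponding weights of $\sigma$, such that
\[
 |(\sigma-\nu)(\omega_{\bk_l})|\le124\,|\sigma|\sqrt{\frac{\log_+(256\,l/L)}{L}}\qquad\text{for all }l\in\N .
\]
\end{lemma}

\begin{theorem}\label{th:lattice}
For every data set and every $L\ge2$ there is a rule $\nu$ on at most $L$ points of $\calZ$ with
\[
 \|\mu-\nu\|_*\lesssim\Big(e(\calZ)^{\beta/(\alpha+\beta)}+L^{-\beta-1/2}(\log L)^{\alpha(d-1)}\Big)(\log M)^{d-1}\,\mubar .
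\]
\end{theorem}

\begin{proof}
Enumerate $\Z^d$ by increasing $\eta$, so that $\eta(\bk_l)\gtrsim l/\log^{d-1}(2l)$. Applying Lemma~\ref{le:thin} to the rule $\nu_0$ of Lemma~\ref{le:transfer} gives
\[
 \|\nu_0-\nu\|_*\lesssim\frac{|\nu_0|}{\sqrt L}\,\Big\|\Big(l^{-\alpha}(\log 2l)^{\alpha(d-1)}\sqrt{\log(256\,l/L)}\Big)_{l>L/256}\Big\|_q\lesssim|\nu_0|\,L^{-\beta-1/2}(\log L)^{\alpha(d-1)} .
\]
In the last step we summed over dyadic ranges of $l/L$ and used $\beta>0$. The triangle inequality and Lemma~\ref{le:transfer} complete the proof.
\end{proof}

For $\alpha>1/2$ and prime $M$, the CBC construction yields a lattice whose integration error in $H_{\alpha,\bgamma,d}$ is $O(M^{-\alpha+\tau})$ for every $\tau>0$, with a constant depending on $\tau$, see \cite{Kuo}. These are the lattices of \cite{GHW}. They satisfy $e(\calZ)\lesssim M^{-\alpha+\tau}$ for both values of $q$.

\begin{corollary}\label{cor:lattice}
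Let $\calZ$ be such a lattice, let $2\le L\le M$, and let $\varepsilon>0$. For every data set there is a rule $\nu$ on at most $L$ points of $\calZ$ with
\[
 \|\mu-\nu\|_*\lesssim M^\varepsilon\,\mubar\cdot\begin{cases}M^{-\alpha/2}+L^{-\alpha-1/2}&\text{in Wiener algebras,}\\ M^{-\alpha(2\alpha-1)/(4\alpha-1)}+L^{-\alpha}&\text{in Korobov spaces,}\end{cases}
\]
where the constant also depends on $\varepsilon$. In particular, the rates $\alpha+1/2$ and $\alpha$ are reached with $M\asymp L^{2+1/\alpha}$ and $M\asymp L^{2+1/(2\alpha-1)}$, respectively.
\end{corollary}

\begin{remark}\label{re:dimfree}
Lemma~\ref{le:thin} can also be applied to $\mu$ itself, with the frequencies ordered by increasing $r_\alpha$. For $0<\lambda<\alpha$ we then have $l\,r_\alpha(\bgamma,\bk_l)^{-1/(2\lambda)}\le\sum_{\bk}r_\alpha(\bgamma,\bk)^{-1/(2\lambda)}$. In the Wiener algebra this yields a rule on at most $L$ data points with
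\[
 \|\mu-\nu\|_*\le C_\lambda\,L^{-\lambda-1/2}\,\mubar\prod_{i=1}^d\Big(1+2\gamma_i^{1/(2\lambda)}\zeta(\alpha/\lambda)\Big)^\lambda ,
\]
where $C_\lambda$ depends only on $\lambda$. The bound is uniform in $d$ if $\sum_{i\ge1}\gamma_i^{1/(2\lambda)}<\infty$.
\end{remark}

\section{Comparison to data compression with complete lattices}\label{se:comparison}

\subsection{Comparison of errors}

We first show that our rates are optimal and that complete lattices cannot reach them. Part (a) below is a classical argument for power sums, cf.~\cite[Chapter~5]{Montgomery}. Part (b) adapts the aliasing argument of Byrenheid, K\"ammerer, Ullrich, and Volkmer \cite{BKUV} so that the lattice may depend on the data.

\begin{theorem}\label{th:lower}
Let $c_n=1$ for all $n$.
\begin{enumerate}
\item[(a)] For all $L\in\N$ and $N\ge2L$ there are $N$ data points with $E_L(\mu)\gtrsim L^{-\beta-1/2}$.
\item[(b)] Let $d\ge2$. For every $M\in\N$ there is a data set such that $\|\mu-\nu\|_*\gtrsim M^{-\alpha/2}$ for every rule $\nu$ whose nodes lie in a rank-1 lattice with at most $M$ points.
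\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\bx_n=(n/N,0,\dots,0)$, and write $\omega_k$ for $\omega_{(k,0,\dots,0)}$. The matrix $(\mu(\omega_{k-l}))_{k,l=1}^{2L}$ is the identity. If $\nu$ has at most $L$ nodes, then $(\nu(\omega_{k-l}))_{k,l=1}^{2L}$ has rank at most $L$. The difference of the two matrices acts as the identity on a subspace of dimension $L$, so its squared Frobenius norm is at least $L$. Each value of $k-l$ occurs at most $2L$ times, and therefore
\[
 \sum_{|k|<2L}|(\mu-\nu)(\omega_k)|^2\ge\tfrac12 .
\]
The $\ell_q$-norm of these numbers is thus at least $(4L)^{1/q-1/2}/\sqrt2$, and \eqref{eq:dual} gives $\|\mu-\nu\|_*\gtrsim L^{-\alpha+1/q-1/2}$.

(b) Let $p>\sqrt M$ be an integer. As data we take the $2p$ points $(\frac{n-1/2}{2p},0,\dots,0)$, $1\le n\le2p$, and the $p$ points $(0,\frac{n-1/2}{p},0,\dots,0)$, $1\le n\le p$. By the pigeonhole principle, the dual of the lattice contains a nonzero vector $(h_1,h_2,0,\dots,0)$ with $|h_1|,|h_2|\le\sqrt M$. For $\bk=(h_1,0,\dots,0)$ and $\bk'=(0,-h_2,0,\dots,0)$ we then have $\nu(\omega_{\bk})=\nu(\omega_{\bk'})$. On the other hand, $\mu(\omega_{\bk})=1/3$ if $h_1\ne0$, $\mu(\omega_{\bk'})=2/3$ if $h_2\ne0$, and $\mu(\omega_{\bzero})=1$. Hence $|\mu(\omega_{\bk})-\mu(\omega_{\bk'})|\ge1/3$, and the error at one of the two frequencies is at least $1/6$. Since $\eta(\bk),\eta(\bk')\le\sqrt M$, the claim follows from \eqref{eq:dual}.
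\end{proof}

In Wiener algebras with $d\ge2$, both exponents in Corollary~\ref{cor:lattice} are therefore sharp. In Korobov spaces we claim sharpness only for the exponent of $L$. The table lists the rates guaranteed for all data sets, in terms of the number of nodes, for $\alpha>1$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
 &\text{Wiener algebra}&\text{Korobov space}\\\hline
 \text{complete lattice \cite{GHW}}&\frac\alpha2-\frac14&\frac{\alpha-1}2+\frac1{8\alpha}\\
 \text{uniform recovery on one lattice \cite{KPV,KWW}}&\frac\alpha2&\frac{\alpha(2\alpha-1)}{4\alpha-1}\\
 \text{uniform recovery on several lattices \cite{KV,CG,CDG}}&\alpha&\alpha-\frac12\\
 \text{kernel quadrature \cite{Bach,NSU}}&\alpha\text{ (by embedding)}&\alpha\\
 \text{Corollaries \ref{cor:fast} and \ref{cor:lattice}}&\alpha+\frac12&\alpha\\\hline
 \text{limit for every method, Theorem \ref{th:lower}(a)}&\alpha+\frac12&\alpha
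\end{array}
\]
In Korobov spaces, \cite[Theorem~1.4]{NSU} leads to the worst-case bound $L^{-\alpha}(\log L)^{\alpha(d-1)}$, and we do not improve its logarithmic factor. The gain there lies in the cost and in the guarantee for individual data sets. Every error bound for a rule with $L$ nodes is also a bound for $E_L(\mu)$, whatever assumptions on the data it uses. By Corollary~\ref{cor:main}, our algorithm inherits each such bound without knowing those assumptions, up to the factor $1+\delta$, the term $L^{-A}\mubar$, and a polylogarithmic increase in the number of nodes.

\subsection{Comparison of precomputation cost}

For fixed $d$, the weights behind \eqref{eq:old} cost $O(NL^{1/2-1/(4\alpha)+\varepsilon})$ operations, and the optimal kernel quadrature weights in \cite{CSDR} cost $O(NL+L^3)$. Theorem~\ref{th:threshold} needs $O(N\log^dL)$ operations, and Corollary~\ref{cor:fast} needs $O(N\log^dL+L\log^{d+1}L)$. Compared with \cite{GHW}, the convergence rates are thus more than doubled, while the work per data point drops from a power of $L$ to a power of $\log L$.

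The convex problem in Corollary~\ref{cor:main} adds a cost that is independent of $N$, but it is a polynomial in $L$ whose degree grows with $A$. We do not know whether instance optimality in Wiener algebras can be achieved in nearly linear time.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:thin}}

We use the partial colouring lemma of Lovett and Meka \cite{LM}, with starting point zero. It states the following. Let $v_1,\dots,v_m\in\R^p$ and $\theta_1,\dots,\theta_m\ge0$ satisfy $\sum_l\exp(-\theta_l^2/16)\le p/16$. Then for every small $\epsilon>0$ there is an $x\in[-1,1]^p$ with $|\langle x,v_l\rangle|\le\theta_l\|v_l\|_2$ for all $l$, and with $|x_i|\ge1-\epsilon$ for at least $p/2$ indices $i$. By compactness, this remains true for $\epsilon=0$ and countably many vectors.

We may assume $|\sigma|=1$. If $L<64$, then $\nu=0$ satisfies the bound, so let $L\ge64$. Suppose that the current rule has $n>L$ nodes, with weights $w_{\bz}$ of absolute sum one. Let $I$ be a set of $p=\lceil n/2\rceil$ nodes with the smallest $|w_{\bz}|$. Then $|w_{\bz}|\le2/n$ on $I$, so each of the vectors
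\[
 (|w_{\bz}|)_{\bz\in I},\qquad\big(w_{\bz}\operatorname{Re}\omega_{\bk_l}(\bz)\big)_{\bz\in I},\qquad\big(w_{\bz}\operatorname{Im}\omega_{\bk_l}(\bz)\big)_{\bz\in I}\qquad(l\in\N)
\]
has Euclidean norm at most $\sqrt{2/n}$. We give the first vector the threshold $0$, and the two vectors with index $l$ the threshold $\sqrt{32\log_+(256\,l/n)}$. The hypothesis of the partial colouring lemma holds, because
\[
 1+2\sum_{l\ge1}\min\Big(1,\Big(\frac{n}{256\,l}\Big)^2\Big)\le1+2\int_0^\infty\min\Big(1,\Big(\frac{n}{256\,y}\Big)^2\Big)\,\mathrm dy=1+\frac n{64}\le\frac n{32}\le\frac p{16}.
\]
Let $x\in[-1,1]^I$ be the resulting vector. After replacing $x$ by $-x$ if necessary, at least $n/8$ of its entries equal $-1$. We replace $w_{\bz}$ by $(1+x_{\bz})w_{\bz}$ for $\bz\in I$. No weight changes sign, the absolute sum is still one, and at most $7n/8$ nodes remain. The value of the rule at $\omega_{\bk_l}$ changes by $\sum_{\bz\in I}x_{\bz}w_{\bz}\omega_{\bk_l}(\bz)$. The squared norms of the two vectors with index $l$ add up to $\sum_{\bz\in I}w_{\bz}^2\le2/n$, so this change has modulus at most
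\[
 8\sqrt{\frac{\log_+(256\,l/n)}n}\le8\sqrt{\frac{\log_+(256\,l/L)}n}.
\]
We repeat the step until at most $L$ nodes remain. Read backwards, the values of $n$ in these steps are at least $L,\frac87L,(\frac87)^2L,\dots$. Summing the changes and using $8/(1-\sqrt{7/8})<124$ proves the lemma. \qed

{\small
\begin{thebibliography}{99}

\bibitem{Bach} F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{Bubeck} S. Bubeck, Convex optimization: algorithms and complexity, \emph{Found. Trends Mach. Learn.} 8 (2015), 231--357.

\bibitem{BKUV} G. Byrenheid, L. K\"ammerer, T. Ullrich, and T. Volkmer, Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness, \emph{Numer. Math.} 136 (2017), 993--1034.

\bibitem{CDG} M. Cai, J. Dick, and T. Goda, A lattice algorithm with multiple shifts for function approximation in Korobov spaces, arXiv:2511.09071.

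\bibitem{CG} M. Cai and T. Goda, A note on approximation in weighted Korobov spaces via multiple rank-1 lattices, arXiv:2601.20290.

\bibitem{CSDR} A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco, Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling, arXiv:2311.13548.

\bibitem{Chui} C. K. Chui, \emph{An Introduction to Wavelets}, Academic Press, 1992.

\bibitem{CDD} A. Cohen, W. Dahmen, and R. DeVore, Compressed sensing and best $k$-term approximation, \emph{J. Amer. Math. Soc.} 22 (2009), 211--231.

\bibitem{DF} J. Dick and M. Feischl, A quasi-Monte Carlo data compression algorithm for machine learning, \emph{J. Complexity} 67 (2021).

\bibitem{Dung} D. D\~ung, B-spline quasi-interpolant representations and sampling recovery of functions with mixed smoothness, \emph{J. Complexity} 27 (2011), 541--567.

\bibitem{DTU} D. D\~ung, V. Temlyakov, and T. Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018.

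\bibitem{GHW} M. Gnewuch, K. Harsha, and M. Wnuk, Data compression using rank-1 lattices for parameter estimation in machine learning, arXiv:2409.13453.

\bibitem{HOL} S. Hayakawa, H. Oberhauser, and T. Lyons, Positively weighted kernel quadrature via subsampling, arXiv:2107.09597.

\bibitem{IP} P. Indyk and E. Price, K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance, STOC 2011, arXiv:1104.4674.

\bibitem{KPV} L. K\"ammerer, D. Potts, and T. Volkmer, Approximation of multivariate periodic functions by trigonometric polynomials based on rank-1 lattice sampling, \emph{J. Complexity} 31 (2015), 543--576.

\bibitem{KV} L. K\"ammerer and T. Volkmer, Approximation of multivariate periodic functions based on sampling along multiple rank-1 lattices, \emph{J. Approx. Theory} 246 (2019), 1--27.

\bibitem{Kuo} F. Y. Kuo, Component-by-component constructions achieve the optimal rate of convergence for multivariate integration in weighted Korobov and Sobolev spaces, \emph{J. Complexity} 19 (2003), 301--320.

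\bibitem{KWW} F. Y. Kuo, G. W. Wasilkowski, and H. Wo\'zniakowski, Lattice algorithms for multivariate $L_\infty$ approximation in the worst-case setting, \emph{Constr. Approx.} 30 (2009), 475--493.

\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015), 1573--1582.

\bibitem{Montgomery} H. L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}, Amer. Math. Soc., 1994.

\bibitem{NSU} S. Neumayer, M. Sch\"afer, and T. Ullrich, Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole Polytechnique, Exp.~V.

\bibitem{RR} V. Reis and T. Rothvoss, Approximate Carath\'eodory bounds via discrepancy theory, arXiv:2207.03614.

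\bibitem{Spencer} J. Spencer, Six standard deviations suffice, \emph{Trans. Amer. Math. Soc.} 289 (1985), 679--706.

\end{thebibliography}
}

\end{document}
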